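# Limits of Step-size Scheduling for ADMM Consensus on Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much ADMM consensus on $k$-regular graphs, without relaxation, gains when its step-size changes between iterations. The schedule may depend on $k$ and on a bound $\lambda k$ for the moduli of the nontrivial adjacency eigenvalues, and it is judged by its worst case under this bound. The best constant step-size gives a convergence factor above $1/2$. We prove that, as $\lambda\to0$, the optimal factor over all positive schedules is $(1+o(1))\frac{\sqrt5-1}{2}\sqrt{\lambda/2}$. For non-bipartite Ramanujan graphs of large degree this is about $0.618\,k^{-1/4}$. As $\lambda\to1$, schedules that stay within a bounded factor of the best constant step-size achieve every speed-up below $\sqrt3$ and none above it. For every $\lambda\in(0,1)$, a schedule of period two beats the best constant step-size.

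## 1. INTRODUCTION

The *alternating direction method of multipliers* (ADMM) is a standard tool for optimization over networks (Boyd et al. 2011), and average consensus is the problem on which its tuning is best understood. For $k$-regular graphs, Ghadimi et al. (2012) derived the optimal constant step-size in closed form. Related exact analyses appear in Erseghe et al. (2011), Iutzeler et al. (2016) and França & Bento (2017). The resulting convergence factor stays above $1/2$ even on the best expanders. Teixeira et al. (2013) removed this barrier by tuning a second parameter, the relaxation.

This leaves open what the step-size can achieve by itself, since it need not be constant. Varying step-sizes are classical for Richardson iterations (Young 1953) and for alternating direction methods with commuting operators (Peaceman & Rachford 1955). They also accelerate gradient and momentum methods (Altschuler & Parrilo 2023, Goujaud et al. 2022). For ADMM, several adaptive rules have convergence guarantees (He et al. 2000, Xu et al. 2017, Bartels & Milicevic 2017). We know of no earlier result that identifies the best consensus rate over step-size sequences, or that bounds it beyond the Chebyshev bound valid for all polynomial iterations.

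We determine this rate in two limits, for schedules chosen from a spectral bound. On well-connected graphs we treat all positive schedules. They break the barrier at $1/2$, but reach only the square root of the Chebyshev factor, up to a constant that we find exactly. On poorly connected graphs we treat schedules comparable to the best constant step-size, and show that their limiting speed-up is $\sqrt3$.

Section 2 reduces the problem to one about polynomials. Sections 3 and 4 cover the two limits. Section 5 evaluates two simple rules, and Section 6 lists what remains open.

## 2. THE ADMM METHOD WITH VARYING STEP-SIZES

Consider a connected $k$-regular graph with adjacency matrix $A$, in which node $i$ holds a value $y_i$. With step-sizes $\rho_t>0$, the consensus iterations of Ghadimi et al. (2012) are

$$
\begin{aligned}
x_i^{t+1}&=\frac{y_i-\sum_{j\in\mathcal N_i}\mu_{ij}^t+\rho_t\sum_{j\in\mathcal N_i}z_{ij}^t}{1+k\rho_t},\\
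z_{ij}^{t+1}&=\tfrac12(x_i^{t+1}+x_j^{t+1}),\\
\mu_{ij}^{t+1}&=\mu_{ij}^t+\rho_t(x_i^{t+1}-z_{ij}^{t+1}).
\end{aligned}\tag{1}
$$

We start from $x^0=y$, $z_{ij}^0=(y_i+y_j)/2$ and $\mu^0=0$. The sequence $d_t:=k\rho_t$ is called the *schedule*.

Let $C=(I+A/k)/2$ and $u_i^t=y_i-\sum_j\mu_{ij}^t$. By (1), $x^t=p_t(C)y$ and $u^t=q_t(C)y$, where $p_0=q_0=1$ and

$$
\begin{bmatrix}p_{t+1}\\q_{t+1}\end{bmatrix}=M(d_t,c)\begin{bmatrix}p_t\\q_t\end{bmatrix},\qquad
M(d,c)=\frac1{1+d}\begin{bmatrix}dc&1\\-d^2c(1-c)&1+dc\end{bmatrix}.
$$

Put $d_{-1}=0$, $e_t=d_{t-1}+d_t$, $f_t=\sqrt{d_t(1+d_t)}$ and $\alpha_t=1+ce_t$. Eliminating $q_t$ gives

$$(1+d_t)p_{t+1}=\alpha_tp_t-c\,d_{t-1}p_{t-1}.\tag{2}$$

Thus $p_t$ has degree $t$ and $p_t(1)=1$, so the average is preserved.

Suppose that all eigenvalues of $A$ other than $k$ lie in $[-\lambda k,\lambda k]$, where $0<\lambda<1$. Let $c_\pm=(1\pm\lambda)/2$. The guaranteed relative error after $T$ iterations and the *convergence factor* are

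$$E_T=\max_{c_-\le c\le c_+}|p_T(c)|,\qquad \phi=\limsup_{T\to\infty}E_T^{1/T}.$$

We write $\phi^\star(\lambda)$ for the infimum of $\phi$ over all schedules. Schedules that depend on $y$, or on the individual eigenvalues of a given graph, fall outside this model.

Two known values serve as references:

$$\phi_{\rm C}=\frac{\lambda}{1+\sqrt{1-\lambda^2}},\qquad \phi_0=\frac{1+\phi_{\rm C}}2 .$$

The first is the Chebyshev bound (Golub & Varga 1961), which relaxed ADMM attains (Teixeira et al. 2013). The second is the factor of (1) at the optimal constant step-size $\rho^\star=1/(k\sqrt{1-\lambda^2})$ of Ghadimi et al. (2012).

All our constructions share time among pairs of step-sizes.

**Lemma 1.** Let $(a_j,b_j)$, $j=1,\dots,J$, be pairs of nonnegative numbers, and let $\sigma_j(c)$ be the spectral radius of $M(b_j,c)M(a_j,c)$. For every $\eta>0$, some periodic schedule satisfies

$$\phi\le\eta+\max_{c_-\le c\le c_+}\Big(\prod_j\sigma_j(c)\Big)^{1/(2J)}.$$

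If all $a_j,b_j$ are positive, the schedule takes only these values.

*Proof.* By uniform continuity of the spectral radii, we may assume that the pairs are positive. The Schur form of a $2\times2$ matrix $N$ with spectral radius $\sigma$ gives $\|N^H\|\le(H+1)\|N\|\sigma^{H-1}$. Let one period consist of $H$ repetitions of each pair in turn. Its transition matrix has norm $O(H^J)(\prod_j\sigma_j(c))^{H-1}$, uniformly in $c$. Take the $2JH$-th root and let $H$ grow. ■

## 3. OPTIMAL CONVERGENCE FACTOR ON WELL-CONNECTED GRAPHS

We state the main result first and then develop the lemmas needed for it.

**Theorem 2.** As $\lambda\to0$,

$$\phi^\star(\lambda)=(1+o(1))\,\frac{\sqrt5-1}{2}\sqrt{\frac\lambda2},$$

and periodic schedules suffice for the upper bound. The lower bound holds at every horizon: for all schedules and all $T$,

$$E_T\ge\beta\left((1-o(1))\frac{\sqrt5-1}{2}\sqrt{\frac\lambda2}\right)^T,$$

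where $\beta>0$ is absolute and the $o(1)$ depends only on $\lambda$.

**Corollary 3.** Measure the error at each horizon by its worst case over all data and all non-bipartite $k$-regular Ramanujan graphs. As $k\to\infty$, the optimal convergence factor of (1) is $(1+o(1))\frac{\sqrt5-1}{2}k^{-1/4}$.

*Proof.* Here $\lambda=2\sqrt{k-1}/k$. For fixed $k\ge3$, a large uniformly random $k$-regular graph belongs to this class with probability bounded away from zero (Huang et al. 2024). Its eigenvalue distribution converges in probability to a law with support $[-\lambda k,\lambda k]$ (McKay 1981). The eigenvalues that occur in the class are therefore dense in this interval, and the worst-case error equals $E_T$. ■

For the lower bound, we first estimate $p_T$ at a complex point near $1/2$. We then show that at most about half of its zeros lie near $1/2$, which lets us transfer the estimate to $[c_-,c_+]$. Throughout, $\kappa=3-\sqrt5$, and $X\gtrsim Y$ means that $X$ is at least a positive absolute constant times $Y$.

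Fix $c=\frac12+\mathrm i\varepsilon$ with $0<\varepsilon\le\frac12$, and let $m=|c|$. Define the real-linear functional

$$\ell(w)=\operatorname{Re}w+\frac{m+1/2}{\varepsilon}\operatorname{Im}w .$$

It satisfies $\ell(1)=1$, $\ell(c)=1+m$ and

$$|w|\ge\varepsilon\,\ell(w)/\nu,\qquad \nu:=\sqrt{2m^2+m}=1+O(\varepsilon^2),\quad \nu<2.\tag{3}$$

The number $\xi=(c+m)/\sqrt{1+2m}$ is a square root of $c$, and $\ell(\xi)=\sqrt{1+2m}$. With $\omega_t=\frac12+(1+m)d_t$, we have $\ell(\alpha_t)=\omega_{t-1}+\omega_t$ and

$$\omega_t^2-\ell(\xi)^2f_t^2=(md_t-\tfrac12)^2.\tag{4}$$

By (2), the ratios $r_t=(1+d_t)p_{t+1}/p_t$ obey $r_0=\alpha_0$ and $r_{t+1}=\alpha_{t+1}-cf_t^2/r_t$. Set

$$h_t=\ell(r_t)-\omega_t,\qquad v_t=\frac{\xi f_t}{r_t},\qquad \pi_t=r_t-\frac{cf_t^2}{\alpha_{t+1}} .$$

The next lemma confines the ratios to a half-plane, whatever the schedule.

**Lemma 4.** For all $t\ge0$, we have $r_t\ne0$ and

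$$0\le h_t\le\ell(\pi_t),\qquad \ell(r_t)\gtrsim|\alpha_t|,\qquad \ell(\pi_t)\gtrsim|\alpha_t|,\tag{5}$$

$$\ell(r_t)|v_t|^2\le2h_{t+1}+2\omega_t.\tag{6}$$

*Proof.* We have $h_0=\frac12$. Suppose that $h_t\ge0$. Then $\ell(r_t)\ge\omega_t>0$, so $r_t\neq0$. Since $r_t|v_t|^2=\xi f_t\bar v_t$,

$$r_{t+1}=\alpha_{t+1}-2\xi f_t\operatorname{Re}v_t+r_t|v_t|^2 .$$

Applying $\ell$ gives

$$h_{t+1}=\omega_t-2\ell(\xi)f_t\operatorname{Re}v_t+\ell(r_t)|v_t|^2.\tag{7}$$

Minimizing over $v_t$ and using (4), we get $h_{t+1}\ge(md_t-\frac12)^2/\omega_t$. This closes the induction and shows that $1+h_{t+1}\gtrsim1+d_t$.

By (4), we also have $\ell(\xi)f_t\le\sqrt{\omega_t\ell(r_t)}$. Hence (7) gives $h_{t+1}\ge\big(\sqrt{\ell(r_t)}\,|v_t|-\sqrt{\omega_t}\big)^2$, which implies (6).

Next, the function

$$\ell\Big(\frac c{1+ce}\Big)=\frac{1+m+m^2e}{1+e+m^2e^2}\tag{8}$$

decreases in $e\ge0$, because $m^2<1+m$. Writing $d=d_t\le e_{t+1}$, we obtain

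$$\ell(\pi_t)-h_t\ge\omega_t-f_t^2\,\ell\Big(\frac c{1+cd}\Big)=\frac{1+d-m^2d^2+2m^3d^3}{2(1+d+m^2d^2)}\gtrsim1+d .$$

The last step uses $s^2\le\frac12+s^3$ for $s\ge0$. Thus both $\ell(\pi_t)$ and $\ell(r_t)$ are $\gtrsim h_t+1+d_t\gtrsim1+e_t\ge|\alpha_t|$. ■

Now normalize by setting $R_t=r_t/\alpha_t$ and $B_t=cf_t^2/(\alpha_t\alpha_{t+1})$. Then $R_0=1$ and

$$R_tR_{t+1}=R_t-B_t=\pi_t/\alpha_t.\tag{9}$$

Let $g_t=|p_{t+2}/p_t|/\varepsilon$. Since $|\alpha_t|\ge(1+d_t)/2$, relations (3), (5) and (9) give an absolute constant $\beta_1\in(0,1]$ with

$$g_t\ge\frac{|R_tR_{t+1}|}{4\varepsilon}\ge\beta_1.\tag{10}$$

So two iterations can gain at most a factor of order $\varepsilon$. The next lemma finds the best constant that can be sustained.

**Lemma 5.** There is an absolute constant $K$ such that, for small $\varepsilon$ and uniformly in the schedule and in $T$,

$$|p_T(\tfrac12+\mathrm i\varepsilon)|^2\ge\frac1{2K}\big((1-O(\varepsilon))\,\kappa\varepsilon\big)^T .$$

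*Proof.* Put $K=6/\beta_1^4$, and call $t\in\{0,\dots,T-1\}$ *fast* if $g_t\le K$. By (3), (5), (9) and (10), a fast index satisfies

$$|R_tR_{t+1}|=|R_t-B_t|\le4K\varepsilon,\qquad h_t\le8K|\alpha_t|.\tag{11}$$

*Step 1: alternation.* Suppose that $j$ and $j+1$ are fast. The right side of (6) is then $O(|\alpha_{j+1}|)$, while

$$\ell(r_j)|v_j|^2=\frac{\ell(r_j)}{|\alpha_j|}\cdot\frac{|B_j||\alpha_{j+1}|}{|R_j|^2}.$$

By (5), $|B_j|\le K'|R_j|^2$ for an absolute constant $K'$. Together with (11), this leaves two cases:

- The index $j$ is *small*, meaning $|R_j|\le8K\varepsilon$. Then $R_{j+1}=1-B_j/R_j=1+O(\varepsilon)$.
- The index $j$ is *large*, meaning $|R_j|>1/(2K')$. Then $R_{j+1}=O(\varepsilon)$ by (11).

For small $\varepsilon$, the two cases therefore alternate along a run of fast indices, apart from its last index, which we do not classify.

*Step 2: the gain after a small index.* Call $t$ *leading* if $t-1$ and $t$ are fast and $t-1$ is small. Then $R_t=1+O(\varepsilon)$, and $B_t=1+O(\varepsilon)$ by (11). Write $(d_{t-1},d_t,d_{t+1})=(b',a,b)$, $e=a+b'$ and $e'=a+b$. The estimate of $B_t$ reads

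$$2a(1+a)=(1+O(\varepsilon))(2+e)(2+e').\tag{12}$$

Since $e,e'\ge a$, this forces $a\ge1+\sqrt5-O(\varepsilon)>3$. In particular, $(2+e)(2+e')=O(ee'-4)$.

We have $|\xi f_{t-1}v_{t-1}|=|\alpha_t||1-R_t|=O(\varepsilon)(2+e)$, so (7) gives $h_t\ge\omega_{t-1}-O(\varepsilon)(2+e)$. Using (8), $m=\frac12+O(\varepsilon^2)$ and (12),

$$
\begin{aligned}
\ell(\pi_t)&\ge1+\frac{3e}2-\frac{a(1+a)(6+e')}{(2+e')^2}-O(\varepsilon)(2+e)\\
&\ge(1-O(\varepsilon))\frac{ee'-4}{2+e'} .
\end{aligned}
$$

Let $\Delta=2a(1+a)-(2+e)(2+e')$, which is $O(\varepsilon)(ee'-4)$ by (12). Expanding the products gives

$$\frac{ee'-4-\Delta}{2}=a+(1+a)(b+b')+bb'\ge a(1+b).$$

By (3) and $|\alpha_{t+1}|\ge(2+e')/2$, it follows that

$$g_t=\frac{|\alpha_{t+1}||\pi_t|}{\varepsilon(1+a)(1+b)}\ge(1-O(\varepsilon))\frac a{1+a}\ge\kappa_\varepsilon.\tag{13}$$

Here $\kappa_\varepsilon=(1-O(\varepsilon))\kappa<1$, because $(1+\sqrt5)/(2+\sqrt5)=\kappa$.

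Let $s_t=|p_{t+1}/p_t|$. At a leading index, $s_t=(1+O(\varepsilon))\frac{2+e}{2(1+a)}$. This lies in $[\frac13,2]$, by $e\ge a$ and (12).

*Step 3: multiplying the gains.* Consider a maximal run of $n\ge3$ fast indices. By Step 1, its leading indices form a progression $t',t'+2,\dots,t''$, and at most four indices of the run lie outside $[t',t''-1]$. Since $g_tg_{t+1}=g_t^2s_{t+2}/s_t$, inequality (13) gives

$$\prod_{t=t'}^{t''-1}g_t\ge\kappa_\varepsilon^{\,t''-t'}\frac{s_{t''}}{s_{t'}}\ge\frac{\kappa_\varepsilon^{\,t''-t'}}6 .$$

By (10), the product over the whole run is at least $\beta_1^4\kappa_\varepsilon^n/6=\kappa_\varepsilon^n/K$. This bound also holds for $n\le2$. Different runs are separated by an index with $g_t>K$, so

$$\frac{|p_Tp_{T+1}|}{|p_0p_1|}=\varepsilon^T\prod_{t<T}g_t\ge\frac{(\kappa_\varepsilon\varepsilon)^T}{K}.$$

We have $|p_0p_1|\ge\frac12$. Finally, $p_T$ does not depend on $d_T$, and $p_{T+1}\to cp_T$ as $d_T\to\infty$. Taking this limit and using $|c|\le1$ proves the claim. ■

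**Lemma 6.** As $r\to0$, the disc $|c-\frac12|\le r$ contains at most $(1+o(1))T/2$ zeros of $p_T$, uniformly in the schedule and in $T$.

*Proof.* Regard $F_T=p_T\prod_{t<T}\big((1+d_t)/\alpha_t\big)$ as a function of $c$. It is holomorphic on $|c-\frac12|\le\frac14$ and has the same zeros there as $p_T$. By (2), $F_0=F_1=1$ and $F_{t+2}=F_{t+1}-B_tF_t$. On this disc,

$$|B_t|\le\frac{3d_t(1+d_t)}{4(1+d_t/4)^2}\le12,$$

so $|F_T|\le4^T$ by induction.

Let $r\le1/32$. At the point $\frac12+\mathrm ir$ we have $F_T=\prod_{t<T}R_t$. Group the factors in consecutive pairs, omitting $R_0=1$ if $T$ is odd. Then (10) gives $|F_T|\ge(4\beta_1r)^{T/2}$ there. By Jensen's formula on the disc of radius $\frac18$ about this point, the number $N$ of zeros within distance $2r$ of it satisfies

$$(16r)^{-N}\le4^T(4\beta_1r)^{-T/2}.$$

Taking logarithms finishes the proof. ■

*Proof of Theorem 2.* Note that $\frac{\sqrt5-1}2\sqrt{\lambda/2}=\sqrt{\kappa\lambda/4}$.

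*Lower bound.* Put $w=\lambda/2$, fix $L\ge2$, and let $c^*=\frac12+\mathrm iLw$. Let $V(\zeta)$ be the geometric mean of $|c-\zeta|$ under the arcsine distribution on $[c_-,c_+]$. This interval has logarithmic capacity $w/2$, so

$$V(\zeta)\ge\max\{w/2,\ |\zeta-\tfrac12|-w\}.$$

Also, $|c^*-\zeta|\le Lw+|\zeta-\frac12|$. Hence $V(\zeta)/|c^*-\zeta|$ is at least $1/(2L+3)$ for every $\zeta$, and at least $1-1/L$ when $|\zeta-\frac12|>L^2w$.

Let $N$ count the zeros of $p_T$ with $|\zeta-\frac12|\le L^2w$. Since $E_T$ is at least the geometric mean of $|p_T|$,

$$E_T\ge|p_T(c^*)|\,(2L+3)^{-N}(1-1/L)^T .$$

For fixed $L$ and $\lambda\to0$, Lemmas 5 and 6 give

$$E_T\ge\frac1{\sqrt{2K}}\left((1-o(1))\Big(1-\frac1L\Big)\sqrt{\frac{\kappa Lw}{2L+3}}\right)^T .$$

As $L$ is arbitrary, the lower bound follows.

*Upper bound.* The matrix $M(0,c)M(d,c)$ has range spanned by $(1,1)^\top$, and it multiplies this vector by

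$$Q_d(c)=\frac{1+dc-d^2c(1-c)}{1+d}.\tag{14}$$

For each $\zeta\in(0,1)$ there is a unique $d>0$ with $Q_d(\zeta)=0$, and it depends smoothly on $\zeta$. The other root is $\zeta'=1/(d^2\zeta)$, so

$$Q_d(c)=\frac{c-\zeta}{1-\zeta}\cdot\frac{c-\zeta'}{1-\zeta'} .$$

At $\zeta=\frac12$ we find $d=1+\sqrt5$ and $\zeta'=\kappa/4$. For $c,\zeta\in[c_-,c_+]$, the second factor is therefore $\kappa/2+O(\lambda)$.

Let $\zeta$ run through the $J$ Chebyshev nodes of $[c_-,c_+]$. The first factors then have a product of modulus at most $2\phi_{\rm C}^J$. Applying Lemma 1 to the pairs $(d,0)$ and letting $J\to\infty$ gives

$$\phi^\star(\lambda)^2\le\phi_{\rm C}\,(\kappa/2+O(\lambda))=(1+O(\lambda))\,\kappa\lambda/4 .\qquad■$$

## 4. OPTIMAL SPEED-UP ON POORLY CONNECTED GRAPHS

Let $\gamma=1-c_+=(1-\lambda)/2$. As $\lambda\to1$, we have $k\rho^\star\sim1/(2\sqrt\gamma)$ and $\log(1/\phi_0)\sim\sqrt\gamma$. A schedule with $\phi=\phi_0^v$ is asymptotically $v$ times as fast as $\rho^\star$, and we call $v$ its *speed-up*.

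**Theorem 7.**

(i) For every $v<\sqrt3$ there is a $\Gamma$ such that, for all $\lambda$ close enough to 1, some periodic schedule with $\rho^\star/\Gamma\le\rho_t\le\Gamma\rho^\star$ has $\phi\le\phi_0^v$.

(ii) For every $v>\sqrt3$ there is a $D$ such that, for all $\lambda$ close enough to 1, every schedule with $d_{t-1}+d_t\ge D$ for all $t\ge0$ has $E_T\ge\phi_0^{vT}$ for all $T$.

Since $k\rho^\star\to\infty$, part (ii) covers all schedules with $\rho_t\ge\rho^\star/\Gamma$, for any fixed $\Gamma$.

We begin with a single pair $(a,b)$. The matrix $M(b,c)M(a,c)$ has

$$\operatorname{tr}=\frac{(1+c(a+b))^2-ca(1+a)-cb(1+b)}{(1+a)(1+b)},\qquad \det=\frac{abc^2}{(1+a)(1+b)}.\tag{15}$$

Write $a=\sinh^2\frac{S+\delta}2$ and $b=\sinh^2\frac{S-\delta}2$ with $0\le\delta<S$, so that $a+b=\cosh S\cosh\delta-1$. For $0<c\le1$, the discriminant is nonpositive exactly when

$$\cosh S\sinh\delta\le\frac{1+c(a+b)}{\sqrt c}\le\sinh S\cosh\delta.\tag{16}$$

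In that case the spectral radius is

$$\sigma(c)=c\,\frac{\cosh S-\cosh\delta}{\cosh S+\cosh\delta}.\tag{17}$$

We choose $S=S(\delta)$ so that the right inequality in (16) is tight at $c_+$, that is,

$$\sqrt{c_+}\sinh S-c_+\cosh S=\gamma/\cosh\delta.\tag{18}$$

The left side of (18) increases strictly in $S$, so $S(\delta)$ is positive, continuous and decreasing. The left inequality in (16) holds whenever $c\ge\tanh^2\delta$, and the middle term increases for $c\ge1/(a+b)$. Hence (17) is valid for

$$\max\{\tanh^2\delta,\ 1/(a+b)\}\le c\le c_+.\tag{19}$$

**Proposition 8.** For every $\lambda\in(0,1)$, some schedule of period two has $\phi<\phi_0$.

*Proof.* At $\delta=0$ we get $a=b=k\rho^\star>1$. Condition (16) then holds on all of $[c_-,c_+]$, and $\sigma(c)=\phi_0^2\,c/c_+$.

Now take a small $\delta>0$. By (19), formula (17) holds on $[\frac12,c_+]$. The ratio $\cosh S/\cosh\delta$ has decreased, so $\sigma<\phi_0^2$ there. On $[c_-,\frac12]$, the same inequality holds by continuity. Apply Lemma 1 with $J=1$, for which the constructed schedule has period two. ■

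The obstruction behind part (ii) is that large step-sizes keep half of the zeros near the origin.

**Lemma 9.** If $e_t\ge D$ for all $0\le t<T$, then at least $T/2$ zeros of $p_T$ lie in the disc $|c|\le1/D$.

*Proof.* Let $\mathcal E=\operatorname{diag}(e_0,\dots,e_{T-1})$. Let $\mathcal F$ be symmetric and tridiagonal, with zero diagonal and off-diagonal entries $f_0,\dots,f_{T-2}$. By (2),

$$p_T(s^2)\prod_{t<T}(1+d_t)=\det(I+s^2\mathcal E-s\mathcal F).$$

If $s^2$ is a zero and $\psi$ is a unit null vector, then $s$ solves the real quadratic $1+s^2\psi^*\mathcal E\psi-s\psi^*\mathcal F\psi=0$. A non-real $s$ therefore has $|s|^2=1/\psi^*\mathcal E\psi\le1/D$. So the zeros outside the disc correspond to real $s>D^{-1/2}$.

On that half-line, the symmetric matrix $s^{-1}I+s\mathcal E-\mathcal F$ has a positive definite derivative. Each of its analytic eigenvalue branches thus vanishes at most once, does so simply, and can vanish only if it is negative at $s=D^{-1/2}$. The principal submatrix on the indices $0,2,4,\dots$ is diagonal and positive. Hence at most $\lfloor T/2\rfloor$ branches are negative at that point. ■

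Thus $p_T$ is close to an *incomplete polynomial* in the sense of Lorentz, namely one divisible by $c^{\lceil T/2\rceil}$. The endpoint $1/4$ used below comes from that theory (Saff & Varga 1979). The matching construction averages Green functions of nested intervals, as in the theory of recurrences with varying coefficients (Kuijlaars & Van Assche 1999).

*Proof of Theorem 7.* (i) Fix $\delta>0$ and let $\lambda\to1$. Equation (18) gives $\exp(S)\sim2/\sqrt\gamma$. Hence $S>\delta$ eventually, and $a,b\sim k\rho^\star\exp(\pm\delta)$. By (17) and (19),

$$\sigma(c)\le\exp\big(-(2-o(1))\sqrt\gamma\cosh\delta\big)\qquad\text{for }\tanh^2\delta\le c\le c_+.\tag{20}$$

The trace and determinant in (15) converge, uniformly on $[0,1]$, to $2c(1-2(1-c)\cosh^2\delta)$ and $c^2$. Put $\tau=\coth\delta$. Then $\sigma(c)\to c\exp G(c,\tau)$ uniformly, where $G=0$ for $c\ge\tau^{-2}$ and otherwise

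$$G(c,\tau)=2\operatorname{arccosh}\big(\sqrt{1-c}\,\cosh\delta\big)=\int_c^{\tau^{-2}}\frac{\tau\,ds}{\sqrt{(1-s)(1-s\tau^2)}} .$$

Exchanging the order of integration gives, for $0<c<1$,

$$\int_1^\infty G(c,\tau)\,d\tau=\int_c^1\frac{ds}s=\log\frac1c.\tag{21}$$

Take the $J$ pairs with $\tau_j=1+j/J$, $j=1,\dots,J$. The function $G(c,\cdot)$ is nonnegative, nonincreasing, and strictly decreasing near 1. So (21) implies $\frac1J\sum_jG(c,\tau_j)<\log(1/c)$.

It follows that the uniform limit of $(\prod_j\sigma_j)^{1/J}$ is continuous and strictly below 1 on $[0,\tau_1^{-2}]$, with value 0 at $c=0$. For $\lambda$ near 1, this interval therefore contributes a factor bounded away from 1. On $[\tau_1^{-2},c_+]$, estimate (20) applies to every pair.

By Lemma 1, any speed-up below $\frac1J\sum_j\cosh\delta_j$ is achieved for $\lambda$ near 1, with $\Gamma=2\exp(\delta_1)$. As $J\to\infty$,

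$$\frac1J\sum_j\cosh\delta_j\ \longrightarrow\ \int_1^2\frac{\tau\,d\tau}{\sqrt{\tau^2-1}}=\sqrt3 .$$

(ii) Assume $\lambda\ge\frac12$ and $D\ge8$. The function

$$\theta(c)=\sqrt{\frac{c-c_+}{c-1/4}}$$

maps the complement of $[\frac14,c_+]$ in the Riemann sphere conformally onto the right half-plane, with $\theta(\infty)=1$. Let $\theta_j$ be its values at the zeros given by Lemma 9, so that $\theta_j=2+O(1/D+\gamma)$. The function

$$p_T\cdot\Big(\frac{1-\theta}{1+\theta}\Big)^T\prod_j\frac{\theta+\bar\theta_j}{\theta-\theta_j}$$

is holomorphic on that complement, including at infinity. Its boundary modulus is at most $E_T$. Apply the maximum principle at $c=1$, where $p_T=1$ and $\theta=\sqrt{4\gamma/3}$:

$$
\begin{aligned}
\log E_T&\ge-2\sqrt{\tfrac{4\gamma}3}\Big(T-\sum_j\operatorname{Re}\theta_j^{-1}\Big)-O(\gamma T)\\
&\ge-\big(1+O(1/D+\sqrt\gamma)\big)\sqrt{3\gamma}\;T .
\end{aligned}
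$$

The second step uses that there are at least $T/2$ terms in the sum. Since $\log(1/\phi_0)\sim\sqrt\gamma$, the claim follows for large $D$ and small $\gamma$. ■

**Remark 10.** The estimates in the proof of (i) hold on all of $[0,c_+]$. That construction therefore needs only a bound on the second largest adjacency eigenvalue, and it applies to rings and to bipartite graphs.

## 5. NUMERICAL EXAMPLES

The values below are evaluations of closed-form expressions.

### 5.1 A two-step rule for expanders

Alternate $\rho=(1+\sqrt5)/k$ with a very small step-size. This rule requires no spectral information. By (14), as the small step tends to zero, the factor guaranteed by Lemma 1 tends to

$$\sqrt{\frac{\lambda(\sqrt5-1+2\lambda)}{\sqrt5+1}} .$$

As $\lambda\to0$, this is $\sqrt2+o(1)$ times the optimum. On non-bipartite Ramanujan graphs we obtain the following factors.

| $k$ | Best constant step-size | Two-step rule | Chebyshev bound |
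|---|---|---|---|
| 20 | 0.615 | 0.533 | 0.229 |
| 100 | 0.550 | 0.317 | 0.101 |
| 1000 | 0.516 | 0.163 | 0.032 |

### 5.2 A two-step rule for poorly connected graphs

Use a single pair from (18) with $\cosh\delta<\sqrt2$. Wherever $G>0$ and $c>0$,

$$\cosh G<3-4c\le\tfrac12(c+1/c),$$

because $(3c-1)^2\ge0$. Hence $c\exp G<1$ on $[0,1)$. As in the proof of Theorem 7(i), the speed-up is at least $\cosh\delta-o(1)$ as $\lambda\to1$. Two step-sizes close to $(\sqrt2+1)\rho^\star$ and $(\sqrt2-1)\rho^\star$ thus give every speed-up below $\sqrt2$.

## 6. CONCLUSIONS AND FUTURE WORK

We determined how far step-size schedules, chosen from a spectral bound, can improve unrelaxed ADMM consensus on regular graphs in two limits. As $\lambda\to0$, the best factor over all schedules is asymptotic to $\frac{\sqrt5-1}2\sqrt{\phi_{\rm C}}$. Optimal scheduling then needs asymptotically twice as many iterations as optimal relaxation, whereas a constant step-size loses an unbounded factor. As $\lambda\to1$, schedules comparable to $\rho^\star$ have limiting speed-up $\sqrt3$, against 2 for relaxation.

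We have not determined $\phi^\star(\lambda)$ at fixed $\lambda$. Nor have we found the limiting speed-up as $\lambda\to1$ when consecutive step-sizes may both be small. Theorem 7(i) and the Chebyshev bound place it between $\sqrt3$ and 2.
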